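# Optimal Penalties for Least-Squares Isotonic Smoothing on Trees under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Isotonic smoothing fits a monotone score to noisy scores on a rooted tree, paying a penalty for each segment. We determine how large this penalty should be, for squared distance, real-valued scores, and independent Gaussian noise of known variance $\sigma^2$. Let the tree have $n$ nodes and $L$ leaves, and let $H$ be the sum of the reciprocals of its subtree sizes. For monotone scores with at most $k+1$ segments, the minimax risk as $n/k\to\infty$ is
$$(2+o(1))\,\sigma^2k\log\big(H/k+\log(n/k)\big),$$
uniformly over all trees. Smoothing attains this risk with a penalty asymptotic to the risk divided by $k$. Any fixed fraction of that penalty misses it by an unbounded factor. If every internal score equals the minimum of its children's scores, the logarithm becomes $\log(L/k)$, as $L/k\to\infty$. Both risks can be attained without knowing $k$, in expected polynomial time.

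**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Algorithms, Theory

**Keywords:** Isotonic regression, tree segmentation, minimax risk, model selection

## 1. INTRODUCTION

Chakrabarti, Kumar, and Punera [4] detect webpage templates by smoothing classifier scores on a DOM tree. They first require each node's score to equal the least of its children's scores, and then relax the equality to an inequality. Subject to this, they minimize the distance to the classifier scores plus a penalty for each segment. They choose the penalty by inspecting the output of several formulas, and report that accuracy falls when it is raised or lowered.

This suggests a question. *Given the tree, what is the right penalty, and can any other method do better?* One can also ask how much accuracy the relaxation gives up.

We answer these questions when the classifier scores are the true scores plus independent $N(0,\sigma^2)$ errors, with $\sigma$ known. The formulation in [4] allows any distance, and its algorithm uses $L_1$. We use squared distance, which matches our noise model, and we let scores be arbitrary real numbers, such as log-odds.

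**Main contributions.** The answer depends on the shape of the tree through one number, its *harmonic size*
$$H=\sum_v 1/N_v,$$
where $N_v$ is the number of nodes in the subtree of $v$. Put $\lambda_k=\log(e+H/k+\log(n/k))$.

Our first contribution is the minimax risk for monotone scores with at most $k+1$ segments. It has order $\sigma^2k\lambda_k$ for every tree and every $1\le k<n$, and it is $(2+o(1))\sigma^2k\lambda_k$ as $n/k\to\infty$ (Theorem 14).

Our second contribution is a sharp threshold for the penalty in this limit. A uniform penalty slightly above $2\sigma^2\lambda_k$ attains the minimax risk, including its constant (Corollary 10). Node-specific penalties therefore cannot improve the leading term of the worst-case risk. A penalty of at most $(2-\varepsilon)\sigma^2\lambda_k$ has worst-case risk at least $\sigma^2ke^{\varepsilon\lambda_k/4}$ (Theorem 15). A decreasing schedule of penalties removes the need to know $k$.

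Our third contribution treats true scores that satisfy the unrelaxed equality. The same results hold for $1\le k<L$, with $\lambda_k=\log(e+L/k)$ and the limit $L/k\to\infty$, if the smoother never starts a segment at an only child. On some trees the relaxation is asymptotically free. On others with the same numbers of nodes and leaves, it doubles the risk.

## 2. RELATED WORK

Our results draw on three areas.

**Isotonic regression with few segments.** The closest work is by Gao, Han, and Zhang [10]. They showed that on a path the minimax risk has order $\sigma^2k\log\log(16n/k)$, improving the bound $O(\sigma^2k\log(en/k))$ for unpenalized isotonic regression [5]. They attain this order adaptively, using a penalty with a sufficiently large constant. They also allow non-Gaussian noise and misspecified models, which we do not. Our lower bound borrows their idea of hiding jumps at geometrically spaced scales.

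On a path a segment has two ends, and the penalized fit jumps only where the unpenalized fit does [10, Section 4.1]. Neither property holds on trees. Take a path of four nodes with score 0, and attach four leaves with score 1 to its last node. With penalty $1/2$, the optimum starts a segment at that last node, where the unpenalized fit has no jump.

**Estimation on graphs.** Fan and Guan [9] analyze segment penalties without monotonicity. On trees, for $k\ge8$, they obtain the minimax order $\sigma^2k\log(en/k)$. Isotonic regression on lattices and other partial orders is studied in [7, 11]. Chatterjee and Lafferty [6] and Wang [14] study flows, in which a node dominates the *sum* of its children. Wang finds the minimax order for bounded flows on every tree. For the scores of [4] with $k+1$ segments, we know of no earlier determination of even the order of the risk on general trees.

**Sharp constants and penalties.** For nonnegative vectors with $k$ nonzero entries out of $p$, the asymptotic minimax risk $2\sigma^2k\log(p/k)$ is classical [8]. We use the block prior from [12] in our lower bound. Decreasing penalties that adapt to sparsity appear in [1, 15]. Birgé and Massart [2] developed weighted union bounds over models and identified minimal penalties. A union bound alone does not give our constant, because subtree indicators are strongly correlated. We show that a smoothed score can be described cheaply, except where the noise is unusually large.

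## 3. FRAMEWORK

Let $T$ be a rooted tree with $n$ nodes and $L$ leaves. Write $T_v$ for the subtree of $v$, $N_v=|T_v|$, and $p(v)$ for the parent of $v$. Note that $L\le H\le n$. Deleting the edges from every branching node to its children leaves fewer than $2L$ paths, called *strands*. Subtree sizes along a strand are consecutive integers.

A score $y:T\to\mathbb R$ is *isotonic* if $y(p(v))\le y(v)$ for every non-root $v$. It is *exact* if every internal score is the minimum of its children's scores. A *cut* is a node $v$ with $y(v)\ne y(p(v))$. The $m(y)$ cuts divide $T$ into $m(y)+1$ connected *segments*.

We observe $x=\theta+\sigma z$, where $z$ is standard Gaussian and $\theta\in\Theta_k$. We treat two models together. In each, the smoother searches a class $\mathcal Y\supseteq\Theta_k$.

| | Relaxed model | Exact model |
|---|---|---|
| $\Theta_k$ | isotonic, at most $k$ cuts | exact, at most $k$ cuts |
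| Range of $k$ | $1\le k<n$ | $1\le k<L$ |
| $\mathcal Y$ | isotonic | isotonic, no cut at an only child |
| $\lambda_j$, for $1\le j<n$ | $\log(e+H/j+\log(n/j))$ | $\log(e+L/j)$ |

Thus $\lambda_k\to\infty$ means $n/k\to\infty$ in the first model and $L/k\to\infty$ in the second. The minimax risk is
$$\mathcal R_k=\inf_{\hat\theta}\sup_{\theta\in\Theta_k}\mathbb E\|\hat\theta-\theta\|^2,$$
where the infimum is over all estimators.

**PROBLEM 1 (LEAST-SQUARES ISOTONIC SMOOTHING).** *Given $\gamma_1\ge\dots\ge\gamma_{n-1}>0$, let $\mathrm{pen}(m)=\gamma_1+\dots+\gamma_m$. Find $y\in\mathcal Y$ that minimizes*
$$c(y)=\|x-y\|^2+\sigma^2\,\mathrm{pen}(m(y)).$$

With constant $\gamma_j$, this is the regularized tree isotonic regression of [4] for squared distance. The exact model gives an infinite node-specific penalty to only children.

All proofs take $\sigma=1$. The letter $C$ denotes absolute constants that may change between occurrences. For a set $S$, put $\rho_S=|S|^{-1/2}$ and $z(S)=\sum_{v\in S}z(v)$.

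Call an isotonic $y$ *$\gamma$-separated* if it equals the mean of $x$ on each segment and every cut $v$, with segment $S$ above and $S'$ below, satisfies
$$\Delta_v:=y(v)-y(p(v))\ \ge\ \sqrt{\gamma(\rho_S^2+\rho_{S'}^2)}.\tag{1}$$

**LEMMA 2.** *A minimizer with $m\ge1$ cuts is $\gamma_m$-separated. A minimizer with no cuts is $\gamma$-separated for all $\gamma$. Any $y\in\mathcal Y$ can be brought to this form in polynomial time without increasing $c(y)$.*

PROOF. If a segment's value is not its mean, move the value toward the mean until it arrives or a cut disappears. This lowers the cost.

If all values are means and (1) fails with $\gamma=\gamma_m$, move the values on $S$ and $S'$ linearly toward their pooled mean. Stop when some cut first disappears. The score stays in $\mathcal Y$. Its squared error rises by at most $\Delta_v^2/(\rho_S^2+\rho_{S'}^2)<\gamma_m$, and its penalty falls by at least $\gamma_m$.

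Hence neither move applies to a minimizer. From any start, $O(n^2)$ moves suffice, since no move creates a cut. □

## 4. SKETCHING A SMOOTHED SCORE

Fix $1\le k<n$ and a score $\theta\in\mathcal Y$ with at most $k$ cuts. Let $\lambda=\lambda_k$ and $\gamma\ge\max(2\lambda,100)$. Consider any $z$ and any $\gamma$-separated $y\in\mathcal Y$ with at most $k$ cuts. Put
$$h=y-\theta,\qquad M=k+\lceil\|h\|^2/\gamma\rceil .$$
We define a sketch that approximately locates the cuts of $y$, and we count the possible sketches.

### 4.1 Chains

For $s\in\{1,2,4,\dots\}$, let $q_s(v)=\lfloor N_v/s\rfloor$. An *$s$-chain* is a maximal connected set on which $q_s$ is constant and positive.

The value $q_s(v)$ is at least the sum of $q_s$ over the children of $v$. So each chain is a vertical path, and the $s$-chains form a tree in which child chains hang from the bottom node of their parent chain. If $s'\le s$, then $q_s$ is constant on each $s'$-chain.

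For an $s$-chain $P$, let $D(P)=T_{\mathrm{top}(P)}\setminus T_{\mathrm{bottom}(P)}$. Then $|D(P)|<s$. For fixed $s$ these sets are disjoint: going up from a node of $D(P)$, the first node with $q_s>0$ lies in $P$.

**LEMMA 3.** *Let $Q$ be connected, and let $\partial Q$ be the set of nodes outside $Q$ whose parent is in $Q$. At most $1+4|Q|/s+6|\partial Q|$ of the $s$-chains meet $Q\cup\partial Q$.*

PROOF. Let $\phi(v)=\max(2q_s(v)-1,0)$, so that $2N_v/s-3\le\phi(v)\le2N_v/s$. If $v$ has $r\ge1$ children with $q_s>0$, then, summing over its children $u$,
$$\phi(v)-\sum_u\phi(u)=2\Big(q_s(v)-\sum_uq_s(u)\Big)+r-1 .$$
Checking the cases $r=0$, $r=1$ and $r\ge2$ shows that at most $2(\phi(v)-\sum_u\phi(u))$ children of $v$ are tops of chains. Summed over $v\in Q$, this telescopes to at most $4|Q|/s+6|\partial Q|$. Only the chain through the top of $Q$ remains to be counted. □

A *cell* is a $2^j$-chain on which $q_{2^j}=1$, for some $j\ge0$. The cells partition $T$.

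**LEMMA 4.** *There are at most $6H$ cells.*

PROOF. At most $4L\le4H$ cells contain an end of a strand. Any other cell lies strictly inside a strand, so its subtree sizes are $2^j,\dots,2^{j+1}-1$. It therefore contributes at least $1/2$ to $H$. □

### 4.2 Sketches

The cuts of $y$ and $\theta$ together divide $T$ into at most $2k+1$ *pieces*. On a piece $Q$, the function $h$ has a constant value $h_Q$.

Cuts of $\theta$ are *true*, and the other cuts of $y$ are *new*. At a new cut $v$, the function $h$ increases by $\Delta_v$. Put
$$a_v=\max(|h(v)|,|h(p(v))|)\ge\Delta_v/2.$$
A new cut is *low* if $h(p(v))<0$ and $|h(v)|\le\sqrt\gamma\,|h(p(v))|$. Its *owner* is then the piece above it. Otherwise the cut is *high*, we have $h(v)>|h(p(v))|$, and its owner is the piece with top $v$. In particular, $h(v)<0$ implies low, and $h(p(v))>0$ implies high. In both cases the owner $Q$ satisfies
$$|h_Q|\le a_v\le\sqrt\gamma\,|h_Q|.\tag{2}$$

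Let $s_v=s_Q$ be the largest power of two not exceeding $\max(1,1/(\gamma h_Q^2))$. Then $s_v=1$ or $s_va_v^2\le1$. Also $1/s_Q\le2\gamma h_Q^2$, so Lemma 3 gives
$$\sum_{\text{owners }Q}\#\{s_Q\text{-chains meeting }Q\cup\partial Q\}\le C\gamma^2M.\tag{3}$$

By (1), the segment with top $v$ has at least $\max(1,\gamma/(4a_v^2))\ge s_v$ nodes. Hence $v$ lies in an $s_v$-chain $P_v$, and no cut of $y$ lies below $v$ in that chain. The pairs $(s_v,P_v)$ are therefore distinct. Their set $G$ is the *sketch* of $y$.

Let $\Pi_G$ be the orthogonal projection onto the span of the indicators $1_{T_u}$, where $u$ is the root, a true cut, or the top of a chain in $G$. Its rank is at most $3k$. Define
$$U_G=\sum_{(s,P)\in G}s^{-1/2}\max_{u\in P}\big|z(T_{\mathrm{top}(P)}\setminus T_u)\big|,\qquad g_G=\sum_{(s,P)\in G}s^{-1/2}1_{D(P)}.$$
At any node, the nonzero terms of $g_G$ have distinct values of $s$. The square of their sum is thus at most $(1-2^{-1/2})^{-2}<12$ times the largest square. Hence
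$$\|g_G\|^2\le12k.\tag{4}$$

**LEMMA 5.** *Suppose $f$ is constant on pieces and $|f(v)-f(p(v))|\le\kappa a_v$ at every new cut. Then*
$$\langle z,f\rangle\le\big(\|f\|+\kappa\sqrt{12k}\big)\|\Pi_Gz\|+\kappa U_G.$$

PROOF. Write $f$ as a constant plus the sum of its jumps times the indicators $1_{T_v}$. For each new cut, replace $T_v$ by $T_{\mathrm{top}(P_v)}$. This gives a vector $\tilde f$ in the range of $\Pi_G$.

When $s_v=1$ nothing changes, and otherwise the jump is at most $\kappa s_v^{-1/2}$ in absolute value. So $|\tilde f-f|\le\kappa g_G$ pointwise, and $|\langle z,\tilde f-f\rangle|\le\kappa U_G$. Now use $\langle z,\tilde f\rangle\le\|\tilde f\|\|\Pi_Gz\|$ and (4). □

### 4.3 Witnesses

For a segment $S$ of $y$, let $y_S$ be its value, $\bar\theta_S$ the mean of $\theta$ on it, and $\xi_S=\rho_Sz(S)$. Then
$$y_S=\bar\theta_S+\xi_S\rho_S,\qquad\|h\|_S^2:=\sum_{v\in S}h(v)^2=\xi_S^2+\sum_{v\in S}(\theta(v)-\bar\theta_S)^2.$$
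The *size class* of $S$ is $\lfloor\log_2|S|\rfloor$. A *witness* is a set $J$ of segments with
$$\sum_{S\in J}\xi_S^2\ge(\sqrt\gamma-5)^2.$$
Two kinds of cuts are expensive to describe, and each produces a witness.

**Spikes.** Suppose a high cut $v$ has all of $T_v$ as its owner. We call the segment $S=T_v$ a *spike*. Here $h(v)=\xi_S\rho_S$ and $h(p(v))>-h(v)/\sqrt\gamma$. By (1), $\sqrt\gamma\le(1+\gamma^{-1/2})\xi_S$. So $\xi_S\ge\sqrt\gamma-1$, and $\{S\}$ is a witness.

**Unexplained cuts.** We first choose a prediction $b_S$ of each $y_S$. Let $\alpha\le\bar\theta_S\le\alpha'$ be the nearest values of $\theta$ on $S$ on either side of its mean. Averaging $(\theta-\alpha)(\theta-\alpha')\ge0$ over $S$ gives
$$(\bar\theta_S-\alpha)(\alpha'-\bar\theta_S)\le\|h\|_S^2\rho_S^2.$$
Either one factor on the left is at most $\rho_S$, or $\alpha'-\alpha\le2\|h\|_S^2\rho_S$. In both cases, with $j=\lceil\|h\|_S^2\rceil+1$, some point
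$$\alpha+(i/j)(\alpha'-\alpha),\qquad i\in\{0,\dots,j\},\tag{5}$$
is within $\rho_S$ of $\bar\theta_S$.

If $|\xi_S|\le\gamma$, let $b_S$ be this point and put $\xi'_S=\xi_S$. Otherwise call $S$ *wild* and put $\xi'_S=0$. For wild $S$, obtain $b_S$ by adding to the point the integer multiple of $2^{-\lfloor\log_2|S|\rfloor/2}$ that brings it nearest to $y_S$. This integer has absolute value at most $|\xi_S|+2$. There are at most $M/\gamma$ wild segments. For every segment,
$$|y_S-b_S-\xi'_S\rho_S|\le\rho_S,\qquad|\xi'_S|\le\min(\gamma,|\xi_S|).\tag{6}$$

For a new cut $v$ between segments $S$ and $S'$, put
$$\rho_v=\max(\rho_S,\rho_{S'}),\qquad\hat a_v=\max(|b_S-\theta(v)|,|b_{S'}-\theta(v)|).$$
By (1), $a_v\ge\rho_v$. By (6), $|a_v-\hat a_v|\le(\gamma+1)\rho_v$. Hence
$$a_v\text{ is within a factor }\gamma+2\text{ of }\max(\hat a_v,\rho_v).\tag{7}$$

Call $v$ *unexplained* if $\hat a_v<\rho_v$. Then $|b_S-b_{S'}|<2\rho_v$. Let $J_v$ contain those of $S,S'$ whose $\rho$ is at least $\rho_v/\gamma$. An omitted segment has $|\xi'|\rho\le\rho_v$, so (6) gives
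$$\Delta_v\le5\rho_v+\sum_{S''\in J_v}|\xi_{S''}|\rho_{S''}.$$
By (1) and the Cauchy–Schwarz inequality, $J_v$ is a witness.

Start with the singleton witnesses of all spikes. Then go through the unexplained cuts in a fixed order, adding $J_v$ whenever it is disjoint from the witnesses already chosen. Let $w\le k+1$ be the number chosen. Every $J_v$ meets a chosen witness.

### 4.4 Counting sketches

Fix a depth-first preorder of $T$. The *pattern* of $y$ is the tree of pieces, with children ordered by their top nodes. Each edge is labeled as a cut of $\theta$ only, a cut of both scores, a low cut, or a high cut.

There are at most $e^{CM}$ patterns. Given $\theta$, the pattern identifies each true cut by its rank in preorder. It thus determines the value of $\theta$ on each piece, the grouping of pieces into segments, and which segments are spikes.

We use two elementary counts. First,
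$$(Cke^\lambda)^r/r!\le e^{r\lambda+Ck}.\tag{8}$$
Second, consider lists of $O(M)$ integers whose absolute values sum to $M\gamma^{O(1)}$. There are $e^{O(M\log\gamma)}$ of them. We call such a list *cheap*.

**LEMMA 6.** *Fix $M$ and the pattern.*

*(a) The size classes of $r$ specified segments can be recorded with at most $e^{r\lambda+CM\log\gamma}$ possible records.*

*(b) If there are $r$ spikes, the same number of records suffices to give the size class of each spike and a node inside it.*

PROOF. *Relaxed model.* Since $\log_2|S|\le\log_2(n/k)+k|S|/n$, the size classes sum to at most $Z=\lceil(k+1)\log_2(n/k)+k\rceil$. There are at most $\binom{Z+r}{r}$ such lists, and $Z+r\le Cke^\lambda$. So (8) proves (a).

For (b), record the set of cells containing the tops of the spikes. Each cell gives the size class, and its bottom node lies in the spike. Spikes are disjoint subtrees, so preorder matches the cells to the spikes. Lemma 4 bounds the number of records by $(6H)^r/r!$, and (8) applies.

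*Exact model.* Segments are unions of strands, of which there are at most $2L\le2ke^\lambda$. For (b), record the set of top nodes of the spikes.

For (a), choose a largest strand in each specified segment, and record the set of chosen strands. In preorder, each piece $Q$ occupies $|\partial Q|+1$ possibly empty intervals, and the pattern determines the order of all these intervals. Marking those that contain the top of a chosen strand takes $O(M)$ bits and matches strands to segments.

Finally, record the difference between the size classes of each segment and its chosen strand. For a segment with $t$ strands, this is at most $1+\log_2t\le1+\log_2(1+2L/k)+kt/(2L)$. The differences sum to at most $Ck\lambda$, so they are cheap. Again (8) applies. □

**LEMMA 7.** *Let $\mathcal G(M,w)$ be the set of sketches that arise with the given $M$ and $w$, over all $z$ and $y$. Then*
$$\log|\mathcal G(M,w)|\le w\lambda+CM\log\gamma.$$

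PROOF. We describe a record from which a decoder who knows $T$, $\theta$ and $\gamma$ recovers the sketch.

*1. Predictions.* Record the pattern. For each segment, record two of its pieces carrying $\alpha$ and $\alpha'$, the integers $i,j$ of (5), whether it is wild, and if so its integer multiplier. This is cheap, because $\sum_S\|h\|_S^2\le\gamma M$. Record the size classes of the wild segments by Lemma 6(a), noting that $(M/\gamma)\lambda\le M$. All $b_S$ and $\hat a_v$ are now known.

*2. Witnesses.* With $O(M)$ bits, record the unexplained cuts, their sets $J_v$, and which of these were chosen. Apply Lemma 6(b) to the spikes, and Lemma 6(a) to one member of each other chosen witness. This step contributes the term $w\lambda$.

*3. Scales.* For unexplained $v$, the set $J_v$ meets a chosen witness. The recorded size class of that witness determines $\rho_v$ within a factor $2\gamma^2$. For every other new cut, $\max(\hat a_v,\rho_v)=\hat a_v$ is known. By (7) and (2), the decoder knows $|h_Q|$ within a factor $\gamma^C$ for each owner $Q$. A cheap list of corrections now gives every $\log_2s_v$.

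*4. Low cuts.* Process their owners from the root downward. Such an owner $Q$ has $h_Q<0$. Its top is therefore the root, a true cut, or a low cut. In the last case that cut's owner has more negative $h$, so its scale is at most $s_Q$. In all cases the $s_Q$-chain through the top of $Q$ is known. This chain exists because $Q$ owns a cut $v$ with $N_v\ge s_Q$.

Explore the tree of $s_Q$-chains from there, in preorder. At each visited chain, write "continue" if its bottom node is in $Q$, and visit its child chains. Otherwise write "stop", and flag the chain if it is $P_v$ for a cut $v$ owned by $Q$.

Every such $P_v$ is visited, because the path from the top of $Q$ to $p(v)$ lies in $Q$. The cuts owned by $Q$ are pairwise incomparable, so their chains are flagged in the order given by the pattern.

Every visited chain meets $Q\cup\partial Q$, and every stopped chain contains a node of $\partial Q$. By (3), all the explorations together write at most $C\gamma^2M$ symbols, of which at most $2k$ are stops. The total length, the gaps between stops, and the flags form a cheap list.

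*5. High cuts.* Process these from the leaves upward. Let $v$ be high with owner $Q$, so $h_Q>0$. We find a known node $u\in T_v$. If $\partial Q$ is empty, then $Q$ is a spike, and step 2 supplies $u$. Otherwise let $v'$ be the first node of $\partial Q$. If $v'$ is a true cut, take $u=v'$. If not, $v'$ is high and $h(v')>h_Q$, so $s_{v'}\le s_Q$. Then take $u$ to be the bottom of $P_{v'}$, on which $q_{s_Q}$ is constant.

In each case, all $s_Q$-chains on the path from $u$ up to $v$ meet $Q\cup\partial Q$. Record their number, which identifies $P_v$. These numbers are cheap by (3). □

## 5. RISK OF ISOTONIC SMOOTHING

Each witness adds $\lambda$ to the logarithm of the number of sketches. That much choice accounts for squared noise of about $2\lambda$, but a witness needs about $\gamma$. Witnesses must therefore be rare, and the error is then nearly uncorrelated with the noise.

We use Gaussian concentration [3, Theorem 5.6]: if $\psi$ is $b$-Lipschitz, then
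$$\Pr\big(\psi(z)>\mathbb E\psi(z)+b\sqrt{2t}\big)\le e^{-t}.$$

**LEMMA 8.** *Let $\theta\in\mathcal Y$ have at most $k$ cuts, where $1\le k<n$, and let $\sqrt\gamma\ge\sqrt{2\lambda_k}+\tau$ with $\tau\ge20$. There is a random variable $W\ge0$ with $\mathbb EW\le e^{-k}$ such that every $\gamma$-separated $y\in\mathcal Y$ with at most $k$ cuts satisfies*
$$\langle z,y-\theta\rangle\le\frac{C_0}{\sqrt\tau}\Big(\|y-\theta\|^2+\gamma k+\sqrt\gamma\,W\Big).$$
*Here $C_0$ is an absolute constant.*

PROOF. Fix a sketch $G$. The function $\|\Pi_Gz\|$ is 1-Lipschitz, with mean at most $\sqrt{3k}$. The function $U_G$ is a maximum of linear forms whose coefficients are dominated by $g_G$, so it is $\sqrt{12k}$-Lipschitz. The sets $T_{\mathrm{top}(P)}\setminus T_u$ along an $s$-chain are nested and have fewer than $s$ nodes. Doob's $L_2$ inequality therefore gives $\mathbb EU_G\le2k$.

Let $W$ be the least nonnegative number such that, for all $M\ge k$, $w\le k+1$ and $G\in\mathcal G(M,w)$,
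$$\|\Pi_Gz\|\le\sqrt{3k}+\sqrt{2A},\qquad U_G\le2k+\sqrt{24kA},\tag{9}$$
where $A=w\lambda+C_1M\log\gamma+W$. For a large enough constant $C_1$, Lemma 7 and a union bound give $\Pr(W>t)\le e^{-k-t}$.

Now fix $y$, with its $M$, $w$ and $G$. Summing over the chosen witnesses $J$, set
$$f=\sum_J\frac{\sum_{S\in J}\xi_S\rho_S1_S}{(\sum_{S\in J}\xi_S^2)^{1/2}}.$$
Then $\|f\|^2=w$ and $\langle z,f\rangle\ge w(\sqrt\gamma-5)$. Also $|f|\le\rho_S$ on each segment $S$, so by (1), Lemma 5 applies with $\kappa=3/\sqrt\gamma$. With (9) it yields
$$w(\sqrt\gamma-5)\le\sqrt{2wA}+Ck+C\sqrt{kA/\gamma}.$$

We have $\sqrt{2wA}\le w\sqrt\gamma/2+A/\sqrt\gamma$. We also have $\sqrt{kA/\gamma}\le k+A/\gamma\le CM+W/\gamma$ and $\log\gamma\le\sqrt\gamma$. Therefore
$$w\Big(\frac{\gamma-2\lambda}{2\sqrt\gamma}-5\Big)\le C\big(M+W/\sqrt\gamma\big).$$
The bracket on the left is at least $\tau/2-5\ge\tau/4$. With $K=\gamma M+\sqrt\gamma\,W$, we get $w\le CK/(\gamma\tau)$. Since $\tau\le\sqrt\gamma$, it follows that $A\le CK/\tau$ and $k\le K/\tau$.

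Finally, apply Lemma 5 to $h$ with $\kappa=2$. As $\|h\|^2\le K$, (9) gives $\langle z,h\rangle\le CK/\sqrt\tau$. The lemma follows from $\gamma M\le\|h\|^2+2\gamma k$. □

Put $\tau_0=\max(20,64C_0^2)$.

**THEOREM 9.** *In either model, suppose $\sqrt{\gamma_k}\ge\sqrt{2\lambda_k}+\tau$ with $\tau\ge\tau_0$, and $\sqrt{\gamma_j}\ge\sqrt{2\lambda_j}+\tau_0$ for $j>k$. Then a solution $\hat y$ of Problem 1 satisfies*
$$\sup_{\theta\in\Theta_k}\mathbb E\|\hat y-\theta\|^2\le(1+C/\sqrt\tau)\,\sigma^2\,\mathrm{pen}(k).$$
*The same holds for any $\hat y\in\mathcal Y$ that is separated as in Lemma 2 and has cost within $\sigma^2$ of the minimum.*

PROOF. Let $h=\hat y-\theta$ and $m=m(\hat y)$. From $c(\hat y)\le c(\theta)+1$,
$$\|h\|^2+\mathrm{pen}(m)\le\mathrm{pen}(k)+1+2\langle z,h\rangle .$$
For $j\ge k$, let $W_j$ be the variable of Lemma 8 for $j$ cuts and penalty $\gamma_j$. Their sum $W^*$ has mean at most 1. For $j=\max(m,k)$, the score $\hat y$ is $\gamma_j$-separated, and $j\gamma_j\le\mathrm{pen}(j)$.

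If $m\le k$, Lemma 8 with $\eta=2C_0/\sqrt\tau\le1/4$ gives
$$(1-\eta)\|h\|^2\le(1+\eta)\,\mathrm{pen}(k)+1+\eta\sqrt{\gamma_k}\,W^*.$$
If $m>k$, we use $\tau_0$ in place of $\tau$. Since $\mathrm{pen}(m)\ge\mathrm{pen}(k)$, this gives
$$\tfrac34\|h\|^2\le\tfrac14\mathrm{pen}(k)+1+\tfrac14\sqrt{\gamma_k}\,W^*.$$
In both cases $\|h\|^2\le\frac{1+\eta}{1-\eta}\mathrm{pen}(k)+2+\sqrt{\gamma_k}\,W^*$. Take expectations and use $1\le\sqrt{\gamma_k}\le\mathrm{pen}(k)/\tau$. □

**COROLLARY 10.** *Let $\gamma_j^*=(\sqrt{2\lambda_j}+\tau_0\lambda_j^{1/3})^2$. In either model, the uniform penalty $\gamma_j=\gamma_k^*$ gives*
$$\sup_{\theta\in\Theta_k}\mathbb E\|\hat y-\theta\|^2\le\big(2+C\lambda_k^{-1/6}\big)\sigma^2k\lambda_k.$$
*The schedule $\gamma_j=\gamma_j^*$ gives this bound for all $k$ at once.*

PROOF. The $\lambda_j$ are nonincreasing and at least 1, so Theorem 9 applies to both choices with $\tau=\tau_0\lambda_k^{1/3}$. Also $\gamma_j^*\le2\lambda_j+C\lambda_j^{5/6}$. For $j\le k$ we have $\lambda_j\le\lambda_k+\log(k/j)$, so the average of $\lambda_1,\dots,\lambda_k$ is at most $\lambda_k+1$. By concavity, both choices have $\mathrm{pen}(k)\le k(2\lambda_k+C\lambda_k^{5/6})$. □

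**Complexity.** We discretize the values, as in [9]. Compute the unpenalized projection $y^0$ of $x$ onto $\mathcal Y$ [13], contracting strands in the exact model. Put
$$V=\|x-y^0\|^2+\mathrm{pen}(n-1)\le\|z\|^2+\mathrm{pen}(n-1).$$
Every value of a minimizer is within $\sqrt V$ of some $x(v)$. Rounding these values down to multiples of $n^{-1/2}$ preserves monotonicity and creates no cuts. It adds at most 1 to the cost, because the values are segment means.

So a grid of $O(n\sqrt{nV})$ values suffices. The dynamic program of [4], with an extra index for the number of cuts, finds the best score on this grid. Lemma 2 then makes it separated, and Theorem 9 applies. For the penalties of Corollary 10, the expected number of arithmetic operations is polynomial in $n$, uniformly in $\theta$.

## 6. OPTIMALITY

### 6.1 Hiding a sparse vector in a tree

For a rooted forest $F$, define $H(F)$ using subtree sizes in $F$.

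**LEMMA 11.** *For an integer $1\le r\le n/2$, one can delete fewer than $r$ edges of $T$ so that the resulting forest has $H(F)\ge\max\big(H,\frac r2\log(n/r)\big)$.*

PROOF. Deleting edges shrinks subtrees, so $H(F)\ge H$. Any tree with $N$ nodes has harmonic size at least $\log N$, since its $i$th node in postorder has subtree size at most $i$.

Put $s=\sqrt{n/r}$. Repeatedly remove a minimal subtree with at least $s$ nodes, until fewer than $s$ nodes remain.

If there are at least $r$ removals, perform only the first $r-1$. This leaves $r$ components of size at least $s$, so $H(F)\ge r\log s$. Otherwise perform them all. At least $n-r$ nodes then have subtree size below $s$, so $H(F)\ge n/(2s)=rs/2\ge r\log s$. □

**LEMMA 12.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Every rooted forest $F$ has at least $c_\delta H(F)$ nodes whose normalized subtree indicators are the columns of a matrix $X$ with all singular values in $[1-\delta,1+\delta]$.*

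PROOF. In this proof, sizes, strands and $L$ refer to $F$. Fix a large integer $R$. A strand with sizes $a,\dots,b$ contributes at most $1+\log(b/a)$ to $H(F)$. Select its nodes of sizes $aR,aR^2,\dots$. If $p$ nodes are selected in all, then
$$H(F)\le2L+(p+2L)\log R.$$
If $L\ge p$, use the leaves, whose indicators are orthonormal. Otherwise use the selected nodes.

For selected $v$, let $v^-$ be the node on its strand with size $N_v/R$. All selected proper descendants of $v$ lie in $F_{v^-}$. For $u\in F_v$, let $d_v(u)$ count the selected $t\in F_v$ with $u\in F_{t^-}$.

Exactly $(1-1/R)N_v$ nodes have $d_v=0$. At most $R^{-d}N_v$ nodes have $d_v\ge d$. This follows by induction on $d$, since the maximal selected subtrees within $F_{v^-}$ have total size at most $N_v/R$. If $t$ is a selected proper descendant of $v$, then $d_v>d_t$ on $F_t$. So for fixed $d$, the sets $\{d_v=d\}$ are disjoint.

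Write $X=\sum_{d\ge0}X_d$, where $X_d$ restricts column $v$ to $\{d_v=d\}$. Each $X_d$ has orthogonal columns. The singular values of $X_0$ equal $\sqrt{1-1/R}$, and $\|X_d\|\le R^{-d/2}$. Taking $R$ large proves the lemma. □

**LEMMA 13.** *Fix $\delta\in(0,1)$ and either model, with $k\le n/2$ in the relaxed model. There are scores $\theta^B$, for $B>0$, with the same $k_0\le\delta k$ cuts and all jumps equal to $B$. There is also a matrix $X$ with $p\ge c'_\delta ke^{\lambda_k}$ unit columns and singular values in $[1-\delta,1+\delta]$, where $c'_\delta>0$ depends only on $\delta$. For each $\beta\ge0$ and all large $B$, the score $\theta^B+X\beta$ is isotonic, is exact in the exact model, and has at most $k_0+|\mathrm{supp}\,\beta|$ cuts.*

PROOF. In the relaxed model, apply Lemma 11 with $r=\lceil\delta k\rceil$, and then Lemma 12. Let $\theta^B$ be 0 at the root and jump by $B$ across each deleted edge. The vector $X\beta$ is nondecreasing along all other edges.

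In the exact model, take $\theta^B=0$. Each strand that ends in a leaf hangs from a branching node. At every branching node, select at least half of these strands while leaving some child unselected. This gives at least $L/2$ disjoint subtrees. Let $X$ consist of their normalized indicators. Every $X\beta$ with $\beta\ge0$ is exact. □

### 6.2 The minimax risk and the penalty threshold

**THEOREM 14.** *In either model, $C^{-1}\sigma^2k\lambda_k\le\mathcal R_k\le C\sigma^2k\lambda_k$ for every tree and every $k$ in the model's range. Uniformly over these trees and $k$,*
$$\mathcal R_k=(2+o(1))\,\sigma^2k\lambda_k\qquad\text{as }\lambda_k\to\infty.$$

PROOF. Corollary 10 gives the upper bounds. For the lower bound, fix $\delta$ and use the scores of Lemma 13 in which $\beta$ has $k_1=k-k_0$ nonzero entries.

The least-squares estimate of $\beta$ is sufficient, and its covariance is $(X^\top X)^{-1}\succeq(1+\delta)^{-2}I$. The data can therefore be simulated from an observation $N(\beta,(1+\delta)^{-2}I)$. Projecting any estimator $\hat\theta$ onto $\theta^B+\mathrm{range}(X)$ gives a $\hat\beta$ with $\|\hat\theta-\theta\|\ge(1-\delta)\|\hat\beta-\beta\|$. After rescaling, $\mathcal R_k$ is at least $(\frac{1-\delta}{1+\delta})^2$ times the Bayes risk in unit noise of any finitely supported prior on such $\beta$.

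Take $k_1$ disjoint blocks of $q=\lfloor p/k_1\rfloor$ coordinates, so that $\log q\ge\lambda_k-O_\delta(1)$. In each block, independently, set one uniformly chosen coordinate $i^*$ to $\mu=(1-\delta)\sqrt{2\log q}$. If $\pi$ is the posterior of $i^*$, the Bayes risk of the block is
$$\mu^2\Big(1-\mathbb E\sum_i\pi_i^2\Big)=\mu^2(1-\mathbb E\pi_{i^*}).$$
Now $\pi_{i^*}\le\exp\big(\mu(\mu+z_{i^*}-\max_{i\ne i^*}z_i)\big)$. This tends to 0 in probability, since the maximum divided by $\sqrt{2\log q}$ tends to 1. The total Bayes risk is thus $(1-o(1))k_1\mu^2$. Letting $\delta\to0$ gives the constant 2.

It remains to treat bounded $\lambda_k$. The set $\Theta_k$ contains arbitrarily large cubes of dimension at least $k/2$. To see this, take positive combinations of $k$ proper subtree indicators in the relaxed model, or of $\min(k,\lceil L/2\rceil)$ strands from Lemma 13 in the exact model. Hence $\mathcal R_k\ge k/2$. □

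**THEOREM 15.** *Fix $\varepsilon\in(0,2)$ and either model, and let $\lambda_k$ be large enough in terms of $\varepsilon$. With a uniform penalty $0<\gamma\le(2-\varepsilon)\lambda_k$, a solution $\hat y$ of Problem 1 satisfies*
$$\sup_{\theta\in\Theta_k}\mathbb E\|\hat y-\theta\|^2\ge\sigma^2k\,e^{\varepsilon\lambda_k/4}.$$

PROOF. Apply Lemma 13 with $\delta=\varepsilon/24$, take $\theta=\theta^B$, and fix $z$. The bound $\|x-\hat y\|^2\le c(\theta)=\|z\|^2+\gamma k_0$ does not depend on $B$. So for large $B$, the score $\hat y$ has all $k_0$ true cuts. Then $h=\hat y-\theta$ averages $z$ over the segments of $\hat y$, and
$$c(\hat y)\ge\|z\|^2-\|h\|^2+\gamma k_0.$$

Put $\mu=\sqrt{(2-\varepsilon/2)\lambda_k}$. Let $\beta_i=\mu$ when $(X^\top z)_i\ge\mu$, and $\beta_i=0$ otherwise. Let $\nu$ count the nonzero entries. For large $B$,
$$c(\hat y)\le c(\theta+X\beta)\le\|z\|^2-2\mu^2\nu+(1+\delta)^2\mu^2\nu+\gamma(k_0+\nu).$$
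Hence $\|h\|^2\ge((1-3\delta)\mu^2-\gamma)\nu\ge\varepsilon\lambda_k\nu/4$. The Gaussian tail bound gives
$$\mathbb E\nu\ge\frac{p\,e^{-\mu^2/2}}{C\mu}\ge\frac{c'_\delta\,k\,e^{\varepsilon\lambda_k/4}}{C\sqrt{\lambda_k}}.$$
Let $B\to\infty$ and apply Fatou's lemma. The spare factor $\sqrt{\lambda_k}$ absorbs the constants. □

### 6.3 The cost of the relaxation

Table 1 applies Theorem 14 to three families. A *broom* is a path with $L$ leaves attached to its last node. A *spider* is a root with $L$ paths of nearly equal length.

| Tree | $H$ | Relaxed model | Exact model |
|---|---|---|---|
| Every internal node branches | $\Theta(n)$ | $2\log n$ | $2\log n$ |
| Broom, $L=\lceil\log n\rceil$ | $\Theta(\log n)$ | $2\log\log n$ | $2\log\log n$ |
| Spider, $L=\lceil\log n\rceil$ | $\Theta(\log^2n)$ | $4\log\log n$ | $2\log\log n$ |

**Table 1: Leading term of $\mathcal R_k/(\sigma^2k)$ for fixed $k$ as $n\to\infty$. It is also the leading term of the penalty $\gamma_k^*$.**

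The broom and the spider have the same numbers of nodes and leaves. The relaxation is asymptotically free on the broom, but it doubles the risk on the spider.

## 7. CONCLUSIONS

Under independent Gaussian noise of known variance, least-squares isotonic smoothing is asymptotically minimax, uniformly over rooted trees. The right penalty is governed by the harmonic size in the relaxed model and by the number of leaves in the exact model.

Our results do not cover the $L_1$ distance. The upper bounds apply to true scores in $[0,1]$, but the lower bounds use jumps that are large relative to $\sigma$. Node-specific penalties may therefore still help when scores are bounded and the noise is large.
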